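\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{\bf\Large The first-order minimax delay for detecting a small change\\ in a linear expectile model with many regressors and martingale errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We study the real-time detection of a change $\delta$ in the $p$ coefficients of a linear $\tau$-expectile model. The false alarm probability must be controlled for every deterministic design and for all errors which, given the past, have $\tau$-expectile zero and second moment and density at most $K$. Power is measured under a Gaussian design with i.i.d.\ errors. We show that for $\tau\neq1/2$ there is a period after the change during which no procedure can react. Suppose that the change occurs after $\nu$ observations, affects a bounded number of coefficients, and satisfies $\max(p^{-1/2},p/\nu)\ll\|\delta\|\ll(p/\nu)^{1/2}$, each ratio being a power of $\nu$. If $K$ tends slowly to infinity, the minimax delay is
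\[
(1+o(1))\;p\;\frac{\log\big((p/\nu)^{1/2}/\|\delta\|\big)}{\log(1/|2\tau-1|)} .
\]
For fixed large $K$ it has the same order, already against Gaussian errors. The lower bound holds even if $\nu$ and $\delta$ are known. With that knowledge, $O(K\|\delta\|^{-2})=o(p)$ observations suffice when $\tau=1/2$, or when the errors are assumed i.i.d.\ under the null hypothesis. One backward matrix recursion gives both the monitor and the lower bound.

\medskip
\noindent\textbf{Keywords:} real-time change-point detection; expectile; martingale errors; many regressors; minimax delay.\\
\textbf{Subject Classifications:} 62L10; 62C20; 62J05.}

\section{Introduction}

Expectile regression, introduced by \cite{NP}, describes a response whose distribution is asymmetrical through an asymmetric squared loss. When observations arrive in time, as in risk management, the model states that the conditional expectile given the past is linear in the regressors \citep{KYH}. The scale and shape of the errors may evolve. A real-time monitor should ignore this evolution and should signal a change in the coefficients quickly. We ask how quickly this can be done when the regressors are numerous.

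Monitoring a linear model after a historical period goes back to \cite{CSW} and \cite{HHKS}. In fixed dimension, conditional heteroscedasticity and serial dependence are covered by \cite{AHHK} and \cite{GKD}, and the delay is shortened by \cite{GRT}. High-dimensional means are monitored by \cite{CWS} and \cite{BTDK}. For high-dimensional mean regression, a posteriori detection is studied by \cite{GW}, \cite{CKL} and \cite{CL}. For expectile regression in high dimension, estimation and inference with independent observations are treated by \cite{MTWZ}.

Our starting point is \cite{Ciu}, who monitors a linear expectile model with deterministic design by a cumulative sum of expectile scores. That paper aims at models with many regressors, and its simulations go up to $p=250$ with $300$ historical observations. Its theorems assume a fixed $p$ and i.i.d.\ errors, and they give the asymptotic level and consistency. Its consistency result (Theorem 3.2 there) involves unknown multipliers $C_i$ between $2\min(\tau,1-\tau)$ and $2\max(\tau,1-\tau)$, which are slopes of the expectile score.

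We show that these multipliers determine the delay when $p$ is large. The error in the estimated coefficients enters the $i$-th score through the regressor $X_i$ multiplied by a slope, and this slope depends on the sign of the residual. With martingale errors, the weight given to a score has to be chosen before that sign is seen. The estimation error therefore cannot be projected out, although the design is deterministic. It can only be reduced step by step, and the best reduction that can be guaranteed is a factor $|2\tau-1|$ for every $p$ observations. For a Gaussian design and the range of changes given in the abstract, we prove that the resulting delay is optimal among all stopping rules, with the exact leading constant in the worst case over error laws (Corollary \ref{cor}). To our knowledge, no matching bounds on the delay were available for expectile monitoring in growing dimension, and this effect of the asymmetry had not been observed.

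Several ingredients come from elsewhere. Predictable weights that gradually remove an estimation error are due to \cite{DMST}, and their form recalls the Kaczmarz iteration. \cite{Lin} and \cite{MS} show that many regressors are costly when they depend on past errors; here the regressors have no such dependence. Our matrix recursion is a Riccati equation of the kind used for control with multiplicative noise \citep{AKG} and for filtering with lost observations \citep{Sin}. Lemma \ref{dyadic} is the Rademacher--Menshov argument.

Section \ref{sec2} gives the model, the assumptions and two lemmas on the recursion. Section \ref{sec3} defines the monitor and states the upper and lower bounds. Section \ref{sec4} gives comparisons and consequences. All proofs are in Section \ref{sec5}.

\section{Preliminaries and models}\label{sec2}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the order on symmetric matrices. The index $\tau\in(0,1)$ and the level $\alpha\in(0,1/2)$ are fixed. The derivative of the expectile loss $|\tau-\mathbf 1_{y<0}|y^2$ is
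\[
g(y)=h(y)\,y,\qquad\text{where}\quad h(y)=2\tau\mathbf 1_{y\ge0}+2(1-\tau)\mathbf 1_{y<0}.
\]
Both values of $h$ satisfy
\begin{equation}\label{hid}
h(2-h)=\theta_\tau\equiv4\tau(1-\tau)=1-(2\tau-1)^2 .
\end{equation}

We observe
\[
Y_i=X_i^\top\beta_i+\varepsilon_i,\qquad i=1,2,\dots,
\]
with deterministic $X_i\in\R^p$. The first $m\ge3$ observations are historical. We test
\begin{align*}
H_0&:\ \beta_i=\beta^0\ \text{ for all } i,\\
H_1&:\ \beta_i=\beta^0\ \text{ for } i\le\nu,\qquad \beta_i=\beta^1=\beta^0+\delta\ \text{ for } i>\nu,
\end{align*}
where $\beta^0$, $\nu\ge m$ and $\delta\neq0$ are unknown. Let $\cF_i=\sigma(\varepsilon_1,\dots,\varepsilon_i)$. The errors satisfy the following assumption, with a known $K\ge1$.
\begin{description}
\item[(A1)] For every $i$, $\E[g(\varepsilon_i)|\cF_{i-1}]=0$, $\E[\varepsilon_i^2|\cF_{i-1}]\le K$, and the law of $\varepsilon_i$ given $\cF_{i-1}$ has a density bounded by $K$.
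\end{description}
A \emph{monitor} is a stopping time $\widehat N>m$. It has \emph{level} $\alpha$ if $\PP[\widehat N<\infty]\le\alpha$ under $H_0$, for every design, every $\beta^0$ and every error sequence satisfying (A1). Thus the procedure is open-end. The delay is evaluated on a typical design.
\begin{description}
\item[(A2)] The design has been drawn as an i.i.d.\ $\cN(0,I_p)$ sequence, independently of the errors. Probabilities refer to both the design and the errors.
\end{description}

Limits are taken as $\nu\to\infty$, and $\ell=\log\nu$. The positive constants $c,C$ may depend on $\tau$, $\alpha$, the parameter $\theta$ below and, in the lower bound, the error law. We write $u\lesssim v$ if $u\le\ell^{C'}v$ for all large $\nu$, where $C'$ is an absolute exponent.

Fix $\theta\in(0,1)$. For a block of regressors, numbered $X_1,\dots,X_n$, define backwards
\begin{equation}\label{ric}
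P_n=I_p,\qquad P_{i-1}=P_i-\theta\,\frac{P_iX_iX_i^\top P_i}{X_i^\top P_iX_i},\qquad k_i=\frac{P_iX_i}{X_i^\top P_iX_i},
\end{equation}
with both fractions set to zero if $X_i=0$. Then $0\prec P_0\preceq\dots\preceq P_n$. Given a unit vector $a$ and numbers $h_i\in\{2\tau,2(1-\tau)\}$, define forwards
\begin{equation}\label{fw}
S_0=a,\qquad\lambda_i=k_i^\top S_{i-1},\qquad S_i=S_{i-1}-h_i\lambda_iX_i .
\end{equation}
The weight $\lambda_i$ uses all the regressors of the block, but only $h_1,\dots,h_{i-1}$.

\begin{lemma}\label{ident}
For every design and every sequence $(h_i)$,
\[
\|S_n\|^2+(\theta_\tau-\theta)\sum_{i=1}^n\lambda_i^2\,X_i^\top P_iX_i=a^\top P_0a .
\]
\end{lemma}

Each step of (\ref{ric}) with $X_i\ne0$ multiplies the determinant by $1-\theta$. For a Gaussian design this decrease is shared almost equally by all directions.

\begin{lemma}\label{design}
Let $\ell^7\le p\le\nu$, $n\le p\ell^2$, and let $X_1,\dots,X_n$ be i.i.d.\ $\cN(0,I_p)$. For large $\nu$, with probability at least $1-\nu^{-2}$:
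\begin{description}
\item[(i)] for all $i$, $p/2\le\|X_i\|^2\le2p$ and $c\,\ell^{-2}I_p\preceq(1-\theta)^{-(n-i)/p}P_i\preceq C\ell^2I_p$;
\item[(ii)] $\max_{j<i}|X_i^\top k_j|\lesssim p^{-1/2}$ and $\|\sum_ik_ik_i^\top\|\lesssim p^{-1}$.
\end{description}
\end{lemma}

The monitor uses (\ref{ric}) with $\theta<\theta_\tau$. The lower bound uses it with $\theta>\theta_\tau$.

\section{Test statistics and optimal delay}\label{sec3}

\subsection{A monitor based on the expectile residuals}

Fix $\theta\in(0,\theta_\tau)$. At each time $N>m$, the monitor compares confidence intervals for $a^\top\beta$ computed on two adjacent windows.

Let $N_0=2^j$ be the largest power of two not exceeding $N/2$. Let $\widehat\beta$ be the expectile estimator on the first $N_0$ observations, and put
\[
\Omega=\sum_{i\le N_0}X_iX_i^\top,\qquad\alpha_j=\frac{\alpha}{2j(j+1)},\qquad R=\frac{(K\,\tr\Omega/\alpha_j)^{1/2}}{\min(\tau,1-\tau)\,\lambda_{\min}(\Omega)} .
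\]
No alarm is given at time $N$ if $\Omega$ is singular.

For $1\le r\le p$, let ${\cal A}_r$ be a $1/2$-net, with at most $(5p)^r$ elements, of the set of unit vectors having at most $r$ non-zero components. We scan over $r$, over $a\in{\cal A}_r$, over positive integers $n,q$ with $2qn\le N-N_0$, and over shifts $t\in[-2R,2R]$ that are multiples of $R/N^2$. The two windows are
\[
W_1=(N-2qn,\,N-qn],\qquad W_2=(N-qn,\,N].
\]
On a window $W$, form the residuals $e_i=Y_i-X_i^\top(\widehat\beta+ta)$. Cut $W$ into $q$ blocks of length $n$, and run (\ref{ric}) and (\ref{fw}) on each block with $h_i=h(e_i)$. Let $\bar S$ be the average of the $q$ terminal vectors, $\bar\lambda_i=\lambda_i/q$ and $\lambda^*=\max_{i\in W}|\bar\lambda_i|$. Put
\[
x=r\log(10p)+6\log N+\log\frac{40}{\alpha},\qquad M=9R^2\Big\|\sum_{i\in W}X_iX_i^\top\Big\|,\qquad V=\sum_{i\in W}\bar\lambda_i^2(e_i^2+K)+\lambda^{*2}M .
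\]
The interval $I_W(t)$ is the closed interval with centre and half-width
\begin{equation}\label{TH}
T=a^\top\widehat\beta+t+\sum_{i\in W}\bar\lambda_i\,g(e_i),\qquad H=3R\|\bar S\|+K\lambda^*M+\Big(\frac{x}{qp}\Big)^{1/2}(1+3qpV).
\end{equation}
The stopping time $\widehat N_\theta$ is the first $N>m$ at which $I_{W_1}(t_1)\cap I_{W_2}(t_2)=\emptyset$ for some $r,a,n,q,t_1,t_2$. If $r$ is restricted to a bounded range, the cost of step $N$ is polynomial in $N$ and $p$.

\begin{theorem}\label{level}
The monitor $\widehat N_\theta$ has level $\alpha$, for all $m\ge3$, $p$ and $K$.
\end{theorem}

We now turn to hypothesis $H_1$. In the next two theorems, $C_0$ is an absolute constant.

\begin{theorem}\label{upper}
Suppose that $H_1$, (A1) and (A2) hold, with $K\le\ell$ and $p\ge\ell^7$. Suppose that $\delta$ has at most $r$ non-zero components and that $\ell^{C_0}p/\nu\le\|\delta\|\le(p/\nu)^{1/2}$. Put
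\[
d_+=\frac{p}{\log(1/(1-\theta))}\,\log\frac{\ell^{C_0}p}{\nu\|\delta\|^2}+\frac{r\,\ell^{C_0}}{\|\delta\|^2}.
\]
If $d_+\le\nu/3$, then $\PP[\widehat N_\theta\le\nu+d_+]\to1$, uniformly under these conditions.
\end{theorem}

\subsection{A lower bound for all monitors}

The first term of $d_+$ is unavoidable.

\begin{theorem}\label{lower}
Let $\tau\ne1/2$.
\begin{description}
\item[(a)] For every $\theta\in(\theta_\tau,1)$ there are a law $F$ and a constant $K_0$ such that i.i.d.\ errors with law $F$ satisfy (A1) with $K_0$, and the following holds for all $K\ge K_0$. Let $\ell^7\le p\le\nu$, $\|\delta\|\ge1/\nu$, and let $d\le\nu$ be a positive integer with
\begin{equation}\label{dminus}
d\le\frac{p}{\log(1/(1-\theta))}\,\log\frac{p}{\ell^{C_0}\nu\|\delta\|^2}.
\end{equation}
For every monitor $\widehat N$ of level $\alpha$ there is a $\beta^0$ such that, under $H_1$, (A2) and i.i.d.\ errors with law $F$,
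\[
\PP[\widehat N\le\nu+d]\le\alpha+o(1).
\]
The $o(1)$ is uniform, and the monitor may depend on $\nu$, $\delta$, $F$ and the whole design.
\item[(b)] Let $F$ have $\tau$-expectile zero and finite variance, and be the convolution of $\cN(0,1)$ with a law that has a density. An example is the Gaussian law with variance $2$ and $\tau$-expectile zero. Then the conclusion of (a) holds for this $F$, with some $\theta<1$ and $K_0$ depending on $F$ and $\tau$.
\end{description}
\end{theorem}

For given $\nu,p,r,K$ and $\Delta>0$, we define the \emph{minimax delay} $d^*$ as the smallest $d$ for which some monitor of level $\alpha$ has $\PP[\widehat N\le\nu+d]\ge1/2$ under $H_1$ and (A2). This is required for every $\beta^0$, every $\delta$ of norm $\Delta$ with at most $r$ non-zero components, and all i.i.d.\ errors satisfying (A1).

\begin{corollary}\label{cor}
Let $\tau\ne1/2$ and $r$ be fixed. Let $p=\nu^{\gamma+o(1)}$ and $\Delta=\nu^{-\gamma'+o(1)}$, where
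\begin{equation}\label{range}
\frac{1-\gamma}{2}<\gamma'<\min\Big(\frac\gamma2,\,1-\gamma\Big).
\end{equation}
If $K\to\infty$ and $K\le\log\nu$, then
\[
d^*=(1+o(1))\;p\;\frac{\log\big((p/\nu)^{1/2}/\Delta\big)}{\log(1/|2\tau-1|)} .
\]
If $K$ is a fixed and sufficiently large constant, the right-hand side is still an upper bound, and $d^*$ has exact order $p\log\nu$.
\end{corollary}

The range (\ref{range}) is non-empty for every $\gamma\in(1/2,1)$. The monitor $\widehat N_\theta$, which knows neither $\nu$ nor $\delta$, comes arbitrarily close to the leading constant as $\theta\uparrow\theta_\tau$.

\section{Comparisons and consequences}\label{sec4}

\subsection{The roles of asymmetry and of the i.i.d.\ assumption}

Theorem \ref{lower} applies to a monitor that knows $\nu$ and $\delta$. Such a monitor needs no time proportional to $p$ if the loss is symmetric, or if its level is required only for i.i.d.\ errors.

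\begin{proposition}\label{contrast}
Suppose that (A1) holds, and either that $\tau=1/2$ or that the errors are i.i.d.\ under both hypotheses. Let $\nu$ and $\delta$ be known and $d=\lceil8K/(\alpha\|\delta\|^2)\rceil$, with $d\to\infty$ and $p+d=o(\nu)$. There is a test on the first $\nu+d$ observations whose size is at most $\alpha$ for every design and whose power under (A2) is at least $1-\alpha-o(1)$.
\end{proposition}

For example, take $p=\nu^{2/3}$ and a change of size $\nu^{-1/4}$ in one coefficient. Proposition \ref{contrast} uses $O(K\nu^{1/2})$ new observations, while Corollary \ref{cor} gives
\[
d^*\sim\frac{\nu^{2/3}\log\nu}{12\log(1/|2\tau-1|)} .
\]
In both results the data after the change may have i.i.d.\ errors. The additional time is needed to exclude a null model with martingale errors that produces almost the same law of the data.

\subsection{Variable selection and proportional dimension}

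Suppose that the monitor is told a set of $s$ variables containing the supports of $\beta^0$ and $\delta$. Theorem \ref{lower} then applies with $s$ in place of $p$. A selection step, such as the adaptive LASSO of \cite{Ciu}, can therefore at best replace $p$ by $s$ in (\ref{dminus}).

Next let $\tau\neq1/2$, $K\ge K_0$ and $c\nu\le p\le\nu$. Condition (\ref{dminus}) holds for large $\nu$ with $d=\nu$ and $\|\delta\|=\ell^{-C_0}$. No monitor of level $\alpha$ detects such a change by time $2\nu$ uniformly in $\beta^0$, although the change is far above the fixed-dimension threshold $\nu^{-1/2}$.

\subsection{Scope}

The exact constant is a worst case over error laws. For a given law, such as the Gaussian one, we obtain the order of the delay but not its constant. Theorem \ref{upper} does not cover changes above $(p/\nu)^{1/2}$ or below $\ell^{C_0}p/\nu$. The level holds for every design, but the delay is computed only under (A2). The thresholds in (\ref{TH}) are conservative, and we make no claim about their numerical performance.

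\section{Proofs}\label{sec5}

We use the following standard Gaussian bounds; see \cite{Ver} for the first two. The singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt n-\sqrt p-u,\sqrt n+\sqrt p+u]$ with probability at least $1-2e^{-u^2/2}$. If $X\sim\cN(0,I_p)$ and $P\succ0$, then
\begin{equation}\label{quad}
\PP\big[|X^\top PX-\tr P|>\tfrac12\tr P\big]\le2\exp(-c\,\tr P/\|P\|).
\end{equation}
A coordinate of a uniform unit vector of $\R^p$ exceeds $u/\sqrt p$ in absolute value with probability at most $2e^{-u^2/2}$.

\pf{Lemma \ref{ident}}
We have $X_i^\top P_iS_{i-1}=\lambda_iX_i^\top P_iX_i$. Hence, by (\ref{hid}), (\ref{ric}) and (\ref{fw}),
\begin{align*}
S_i^\top P_iS_i&=S_{i-1}^\top P_iS_{i-1}-\theta_\tau\lambda_i^2X_i^\top P_iX_i,\\
S_{i-1}^\top P_{i-1}S_{i-1}&=S_{i-1}^\top P_iS_{i-1}-\theta\lambda_i^2X_i^\top P_iX_i .
\end{align*}
Subtract and sum over $i$.\fin

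The following inequality will be used twice.

\begin{lemma}\label{dyadic}
If $0\preceq J_1\preceq\dots\preceq J_n$, then for all vectors $x_1,\dots,x_n$,
\[
\Big\|\sum_iJ_ix_ix_i^\top J_i\Big\|\le(1+\log_2n)^2\,\|J_n\|^2\,\Big\|\sum_ix_ix_i^\top\Big\|.
\]
\end{lemma}

\pf{Lemma \ref{dyadic}}
Put $J_0=0$, and $J_I=J_{u'}-J_u$ for a dyadic interval $I=(u,u']\subset(0,n]$. Let $y$ be a unit vector. Summing over the dyadic intervals of one fixed length, we get
\[
\sum_i\sum_I(x_i^\top J_Iy)^2\le\Big\|\sum_ix_ix_i^\top\Big\|\,\|J_n\|\sum_Iy^\top J_Iy\le\Big\|\sum_ix_ix_i^\top\Big\|\,\|J_n\|^2 .
\]
Each $J_i$ is a sum of matrices $J_I$, with at most one interval of each length. There are at most $1+\log_2n$ lengths. The triangle inequality in $\R^n$, applied to $(x_i^\top J_iy)_i$, gives the result.\fin

\pf{Lemma \ref{design}}
Put $\rho=\theta/(1-\theta)$ and $A_i=P_i^{-1}$. By the Sherman--Morrison formula,
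\begin{equation}\label{A}
A_n=I_p,\qquad A_{i-1}=A_i+\rho\,\frac{X_iX_i^\top}{X_i^\top P_iX_i}.
\end{equation}
Thus the geometric mean of the eigenvalues of $A_i$ is $D_i=(1-\theta)^{-(n-i)/p}$. Their harmonic mean $u_i=p/\tr P_i$ is non-increasing in $i$, and $1\le u_i\le D_i$.

Let ${\cal E}$ be the event on which $p/2\le\|X_i\|^2\le2p$ for all $i$, $\|\sum_iX_iX_i^\top\|\le4p\ell^2$, and the Gram matrix of any $4p$ consecutive regressors is at least $(p/4)I_p$. Then $\PP[{\cal E}^c]\le Cne^{-cp}$. Let ${\cal B}_j$ be the event $\frac12\tr P_j\le X_j^\top P_jX_j\le2\,\tr P_j$.

Suppose that ${\cal E}$ holds and that ${\cal B}_j$ holds for all $j>i$. By (\ref{A}), for every $i'\ge i$,
\[
D_{i'}\le\|A_{i'}\|\le1+\frac{2\rho\,u_{i'}}{p}\,4p\ell^2\le C\ell^2u_{i'}\le C\ell^2D_{i'} .
\]
If $i+4p\le n$, keeping only the terms $i<j\le i+4p$ in (\ref{A}) gives
\[
\lambda_{\min}(A_i)\ge\frac{\rho\,u_{i+4p}}{2p}\cdot\frac p4\ge c\,\ell^{-2}D_{i+4p}=c(1-\theta)^4\ell^{-2}D_i .
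\]
If $i+4p>n$, then $\lambda_{\min}(A_i)\ge1\ge(1-\theta)^4D_i$. So (i) holds for $P_i$, and its condition number is at most $C\ell^4$.

If ${\cal E}$ holds and some ${\cal B}_j$ fails, the largest such $j$ therefore has a matrix $P_j$ with condition number at most $C\ell^4$. Since $X_j$ is independent of $P_j$, (\ref{quad}) bounds the probability of this event by $2n\exp(-cp/\ell^4)$. As $p\ge\ell^7$, part (i) holds with probability $1-o(\nu^{-2})$.

For $j<i$, the vector $X_j$ is independent of $P_jX_i$. So, with probability $1-o(\nu^{-2})$, we have $|X_j^\top P_jX_i|\le\ell\|P_jX_i\|$ for all $j<i$. Together with (i), this gives the first bound of (ii).

For the second bound, split the indices into at most $\ell^2+1$ runs of length at most $p$. Within a run, all $D_i$ are within a constant factor of one number $D$. With $x_i=X_i/(X_i^\top P_iX_i)$, part (i) and ${\cal E}$ give $\|P_i\|\lesssim1/D$ and $\|\sum x_ix_i^\top\|\lesssim D^2/p$ on the run. Apply Lemma \ref{dyadic} with $J_i=P_i$ and sum over the runs.\fin

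The next lemma gives the coverage of the intervals under either hypothesis.

\begin{lemma}\label{cover}
Suppose that (A1) holds, and fix the design, $N,r,a,n,q,t$ and a window $W$ on which $\beta_i=\beta$. Put $v=\beta-\widehat\beta-ta$. Then
\[
\PP\big[\|v\|\le3R,\ a^\top\beta\notin I_W(t)\big]\le2e^{-x}.
\]
\end{lemma}

\pf{Lemma \ref{cover}}
We have $e_i=\varepsilon_i+X_i^\top v$ and $g(e_i)=h_ie_i$. Moreover $\sum_W\bar\lambda_ih_iX_i=a-\bar S$ by (\ref{fw}). Therefore
\begin{equation}\label{dec}
T-a^\top\beta=\sum_{i\in W}\bar\lambda_ih_i\varepsilon_i-\bar S^\top v .
\end{equation}
The vector $v$ is $\cF_{N_0}$-measurable and $\bar\lambda_i$ is $\cF_{i-1}$-measurable. We work on $\{\|v\|\le3R\}$, where $\sum_W(X_i^\top v)^2\le M$ and $|\bar S^\top v|\le3R\|\bar S\|$.

The difference $h_i-h(\varepsilon_i)$ is at most $2$ in absolute value, and it vanishes unless $\varepsilon_i$ lies between $0$ and $-X_i^\top v$. By (A1),
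\[
\big|\E[h_i\varepsilon_i|\cF_{i-1}]\big|=\big|\E[(h_i-h(\varepsilon_i))\varepsilon_i|\cF_{i-1}]\big|\le K(X_i^\top v)^2 .
\]
These conditional means contribute at most $K\lambda^*M$ to (\ref{dec}).

Put $\zeta_i=\bar\lambda_i(h_i\varepsilon_i-\E[h_i\varepsilon_i|\cF_{i-1}])$ and $Q=\sum_W(\zeta_i^2/6+\E[\zeta_i^2|\cF_{i-1}]/3)$. The inequality $e^{y-y^2/6}\le1+y+y^2/3$, valid for all real $y$ \citep{Del}, gives $\E\exp(s\sum\zeta_i-s^2Q)\le1$ for every real $s$. Since $0<h_i\le2$ and $\varepsilon_i^2\le2e_i^2+2(X_i^\top v)^2$,
\[
Q\le\sum_W\bar\lambda_i^2\Big(\frac43\varepsilon_i^2+\frac83K\Big)\le3V .
\]
By Markov's inequality with $s=\pm(xqp)^{1/2}$, the sum $|\sum\zeta_i|$ is at most the last term of $H$, outside an event of probability at most $2e^{-x}$.\fin

\pf{Theorem \ref{level}}
Put $u=\widehat\beta-\beta^0$. The estimator satisfies $\sum_{i\le N_0}X_i\,g(\varepsilon_i-X_i^\top u)=0$, and the slopes of $g$ are at least $2\min(\tau,1-\tau)$. Hence
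\[
2\min(\tau,1-\tau)\,u^\top\Omega u\le u^\top\sum_{i\le N_0}X_i\,g(\varepsilon_i).
\]
By (A1), the last sum has expected squared norm at most $4K\,\tr\Omega$. Markov's inequality gives
\begin{equation}\label{pilot}
\PP[\|\widehat\beta-\beta^0\|>R]\le\alpha_j ,
\end{equation}
and $\sum_{j\ge1}\alpha_j=\alpha/2$. Outside these events, $\|v\|\le3R$ for every shift.

For given $N$ and $r$ there are at most $10N^4(5p)^r$ intervals. By Lemma \ref{cover}, the probability that some interval misses its target $a^\top\beta^0$ is at most
\[
\frac\alpha2+\sum_{N\ge2}\sum_{r\ge1}20N^4(5p)^r\,\frac{\alpha}{40N^6(10p)^r}\le\alpha .
\]
If none misses, two intervals with the same $a$ always intersect.\fin

\pf{Theorem \ref{upper}}
Choose $a\in{\cal A}_r$ with $a^\top\delta\ge\|\delta\|/2$. For the moment, let $n\le p\ell^2$ and $q$ be any positive integers with $qn\le\nu/3$, and put $N=\nu+qn$. Then $N_0\le\nu-qn$. The coefficient vector $\beta_W$ equals $\beta^0$ on $W_1$ and $\beta^1$ on $W_2$. All the following bounds hold with probability tending to one, uniformly.

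The condition on $\|\delta\|$ implies $p=o(\nu)$. So the eigenvalues of $\Omega$ have order $\nu$, and $(p/\nu)^{1/2}\le R\lesssim(p/\nu)^{1/2}$. By (\ref{pilot}), $\|\beta_W-\widehat\beta\|\le2R$ for both windows. For each window put
\[
t^*=a^\top(\beta_W-\widehat\beta),\qquad v^*=\beta_W-\widehat\beta-t^*a ,
\]
so that $a^\top v^*=0$. Let $t$ be the grid point nearest to $t^*$. For this shift $\|v\|\le3R$. By Lemma \ref{cover} and a union bound over the grid, $a^\top\beta_W\in I_W(t)$. It remains to bound $H$.

Apply Lemma \ref{design}(i) to the $2q$ blocks. In each block, $X_i^\top P_iX_i\ge\lambda_{\min}(P_0)\,p/2$. Lemma \ref{ident} then gives, for all unit initial vectors and all sequences $(h_i)$,
\begin{equation}\label{l2}
\|S_n\|^2\lesssim(1-\theta)^{n/p},\qquad\sum_{i=1}^n\lambda_i^2\lesssim p^{-1}.
\end{equation}

We next bound the individual weights. By the density bound in (A1), the probability that replacing $t$ by $t^*$ changes the sign of some residual is at most $2KR/N\to0$. We may thus take $h_i=h(\varepsilon_i+X_i^\top v^*)$. For fixed $(h_i)$, recursion (\ref{fw}) is linear in the initial vector. So $\lambda_i=\psi_i^\top a$ for a vector $\psi_i$, and $\|\psi_i\|\lesssim p^{-1/2}$ by (\ref{l2}).

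Condition on all the errors and on $X_1,\dots,X_{N_0}$. Let $Q$ be an orthogonal matrix with $Qv^*=v^*$. Replacing every $X_i$ in the window by $QX_i$ preserves the law of the regressors, leaves all $h_i$ unchanged, and replaces $\psi_i$ by $Q\psi_i$. Hence the projection of $\psi_i$ on the orthogonal complement of $v^*$ is spherically symmetric. This complement contains $a$ and has dimension at least $p-1$. It follows that $|\psi_i^\top a|\le\ell\|\psi_i\|/\sqrt{p-1}$ for all $i$, and so $\lambda^*\lesssim1/(qp)$.

Finally, $M\lesssim R^2qp$. By Markov's inequality, $\sum_We_i^2\le2\sum_W\varepsilon_i^2+2M\lesssim qp$, so that $V\lesssim1/(qp)$. Also $x\lesssim r$. Thus, for an absolute constant $C_1$,
\[
H\le\ell^{C_1}\Big[\Big(\frac p\nu\Big)^{1/2}(1-\theta)^{n/(2p)}+\frac p\nu+\Big(\frac r{qp}\Big)^{1/2}\Big].
\]
Now take $C_0\ge2C_1+5$ and
\[
n=\Big\lceil\frac{p}{\log(1/(1-\theta))}\log\frac{\ell^{2C_1+2}p}{\nu\|\delta\|^2}\Big\rceil,\qquad q=\Big\lceil\frac{r\,\ell^{2C_1+2}}{p\|\delta\|^2}\Big\rceil .
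\]
For large $\nu$ we have $n\le p\ell^2$ and $qn\le d_+\le\nu/3$, and both half-widths are at most $3\|\delta\|/\ell$. The two intervals contain points at distance at least $\|\delta\|/2$, so they are disjoint.\fin

For the lower bound we take errors $\xi+Z$, where $Z\sim\cN(0,1)$ is independent of $\xi$. Put $\bar g(y)=\E g(y+Z)$. With $\Phi$ the standard normal distribution function,
\[
\bar g'(y)=2(1-\tau)+2(2\tau-1)\Phi(y).
\]
The next lemma is the step that requires $\tau\ne1/2$. It splits the law of $\xi$ into two parts. The parts can be shifted by amounts whose average $z$ is not zero, while the error keeps expectile zero on each part.

\begin{lemma}\label{split}
Let $\tau\neq1/2$ and $\rho>\theta_\tau/(1-\theta_\tau)$. There exist a square integrable $\xi$ with $\E\bar g(\xi)=0$, a random sign $\omega$, numbers $o_+\ne o_-$ with $\E o_\omega=0$ and $\E o_\omega^2<\rho$, and $\eta>0$, with the following property. Whenever $|z|\le\eta$ and $|o'_\pm-o_\pm|\le\eta$, the laws of $\xi$ and $\omega$ have a coupling, measurable in $(z,o'_+,o'_-)$, such that
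\begin{equation}\label{spl}
\E\big[\bar g\big(\xi+z(1-o'_\omega)\big)\,\big|\,\omega\big]=0 .
\end{equation}
If $\xi$ is any square integrable variable with a density and $\E\bar g(\xi)=0$, the same holds for this $\xi$ and some finite $\rho$.
\end{lemma}

\pf{Lemma \ref{split}}
A coupling is described by $f(\xi)=\PP[\omega=+|\xi]$. Suppose that we have an initial coupling $f_0$, with $\pi=\E f_0(\xi)\in(0,1)$, such that:
\begin{itemize}
\item $\E[\bar g(\xi)|\omega]=0$, and the two values of $\mu_\omega=\E[\bar g'(\xi)|\omega]$ differ;
\item on some bounded set ${\cal S}$, the function $f_0$ is bounded away from $0$ and $1$, and $1,\bar g,\bar g'$ are linearly independent in $L^2$ of the law of $\xi$ restricted to ${\cal S}$.
\end{itemize}
Put $\mu=\E\mu_\omega$ and $o_\omega=\mu(\mu_\omega-\mu)/\mathrm{Var}(\mu_\omega)$. Then
\begin{equation}\label{o}
\E o_\omega=0,\qquad\E[\mu_\omega o_\omega]=\mu,\qquad\E o_\omega^2=\mu^2/\mathrm{Var}(\mu_\omega).
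\end{equation}
For $z=0$ we use $f_0$. For $z\ne0$, put $y_\pm=z(1-o'_\pm)$. The conditions on $f$ are equivalent to
\[
\E f(\xi)=\pi,\qquad\E[f(\xi)\bar g(\xi+y_+)]=0,\qquad\E\Big[f(\xi)\frac{\bar g(\xi+y_-)-\bar g(\xi+y_+)}{y_--y_+}\Big]=\frac{\E\bar g(\xi+y_-)}{y_--y_+}.
\]
As $\eta\to0$, the three functions multiplying $f$ converge uniformly to $1,\bar g,\bar g'$. The last right-hand side converges to $\mu(1-o_-)/(o_+-o_-)$, which equals $\pi\mu_+$ by (\ref{o}). So $f_0$ solves the limiting system.

We look for $f=f_0+\mathbf 1_{\cal S}(c_1+c_2\bar g+c_3\bar g')$. The resulting $3\times3$ linear system has a matrix converging to an invertible Gram matrix and a right-hand side converging to zero. For small $\eta$ it has a unique solution, and this solution satisfies $0\le f\le1$. It remains to find $f_0$.

If $\xi$ has a density, let ${\cal S}$ be a bounded interval of positive probability. The functions $1,\bar g,\bar g'$ are analytic, $\bar g$ is unbounded, and $\bar g'$ is bounded and not constant. They are therefore linearly independent on every set of positive Lebesgue measure. Take $f_0=1/2+\mathbf 1_{\cal S}f_1$, where $f_1$ is a small linear combination of these functions such that $\mathbf 1_{\cal S}f_1$ is orthogonal to $1$ and $\bar g$ but not to $\bar g'$. This proves the last assertion.

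For the first assertion, let $\PP[\omega=+]=1-\tau$ and let $L$ be large. Given $\omega=\pm$, put mass $1-L^{-1/2}$ at $\pm L$ and an additional mass $L^{-1/2}/4$ at each of $L$ and $-L$. Divide the remaining mass $L^{-1/2}/2$ between $L^2$ and $-L^2$ so that $\E[\bar g(\xi)|\omega]=0$. Both shares are positive, because $\bar g(\pm L)=O(L)$ while $L^{-1/2}\bar g(\pm L^2)$ has order $\pm L^{3/2}$. Thus $0<f_0<1$ at all four points.

The determinant of $(1,\bar g,\bar g')$ at $L,L^2,-L$ is $4\tau(1-2\tau)L^2(1+o(1))$, which is not zero. As $L\to\infty$, we have $\mu_+\to2\tau$ and $\mu_-\to2(1-\tau)$. Both $\E\mu_\omega$ and $\E\mu_\omega^2$ then tend to $\theta_\tau$, so $\E o_\omega^2\to\theta_\tau/(1-\theta_\tau)<\rho$.\fin

\pf{Theorem \ref{lower}}
Put $\rho=\theta/(1-\theta)$, take $\xi,\omega,o_\pm,\eta$ from Lemma \ref{split}, and let $F$ be the law of $\xi+Z$. In case (b), $\xi$ is given and $\theta$ is chosen so that $\rho>\E o_\omega^2$. We construct a mixture of null models and a mixture of alternatives that are close in total variation.

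\medskip\noindent\emph{Step 1: the design.}
By (\ref{dminus}) and $\|\delta\|\ge1/\nu$, we have $d\le p\ell^2$ for large $\nu$. Define $P_i,k_i$ and $A_i=P_i^{-1}$ on the block $\nu<i\le\nu+d$, keeping the original indices. With probability $1-o(1)$, the conclusions of Lemma \ref{design} hold on this block, and
\[
\Big\|\sum_{i\le\nu+d}X_iX_i^\top\Big\|\le12\nu,\qquad\max_{i\le\nu+d}|X_i^\top\delta|\le\ell\|\delta\|.
\]
We fix such a design.

\medskip\noindent\emph{Step 2: two close Gaussian variables.}
Let $\Lambda=\ell^2$ and let $U\sim\cN(0,1)$ be independent of $\omega$. Put
\[
\Psi(y)=\Phi^{-1}\big(\E\Phi(y-o_\omega/\Lambda)\big),\qquad U'=\Psi(U+o_\omega/\Lambda),\qquad O=\Lambda(U'-U).
\]
Then $U'\sim\cN(0,1)$, so $\E O=0$. By monotonicity of $\Phi$, $|\Psi(y)-y|\le\max|o_\pm|/\Lambda$, so $|O|\le C$.

For $|y|\le\ell+1$, Taylor's formula and $\E o_\omega=0$ give $|\E\Phi(y-o_\omega/\Lambda)-\Phi(y)|\le C\ell\Lambda^{-2}\Phi'(y)$. Moreover $\Phi'\ge\Phi'(y)/2$ within distance $C/\Lambda$ of $y$. Hence $|\Psi(y)-y|\le C\ell\Lambda^{-2}$. It follows that $|O-o_\omega|\le C/\ell$ when $|U|\le\ell$. In particular, $\E O^2\le\rho'$ for a constant $\rho'<\rho$ and all large $\nu$.

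Let $|z|\le\eta$. Given $U$ with $|U|\le\ell$, we draw $\xi$ given $\omega$ from the coupling of Lemma \ref{split}, where $o'_\pm$ are the two possible values of $O$. We call this \emph{drawing $\xi$ with parameter $z$}. It has two properties:
\begin{equation}\label{two}
\text{given } U,\ \xi\text{ has its original law};\qquad\E\big[\bar g(\xi+z(1-O))\,\big|\,U,\omega\big]=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the two mixtures.}
We define laws $\PP_0$ and $\PP_1$. Under both, a coefficient vector $B$ is drawn from $\cN(0,I_p/\nu)$, and $Y_i=X_i^\top B+\xi_i+Z_i$ for $i\le\nu$, with i.i.d.\ pairs $(\xi_i,Z_i)$. The \emph{record} consists of the $Y_i$, the $\xi_i$ and, for $i>\nu$, triples $(U_i,\omega_i,U'_i)$. It contains neither $B$ nor the $Z_i$. With $O_i=\Lambda(U'_i-U_i)$, put
\begin{equation}\label{w}
w_\nu=\delta,\qquad z_i=X_i^\top w_{i-1},\qquad w_i=w_{i-1}-z_iO_ik_i,\qquad\Gamma_i=\Lambda z_ik_i .
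\end{equation}
Let $\kappa^2=\ell^{-C_2}p/\nu$, where $C_2>0$ is chosen in Step 4; then $\kappa\le\eta$ for large $\nu$. We declare a \emph{failure} at step $i$ if $|z_i|>\kappa$, which is checked before the triple is drawn, or if $|U_i|>\ell$. From the step of failure onwards, and after time $\nu+d$, the errors are fresh i.i.d.\ variables with law $F$. For $i>\nu$, the coefficient vector is always $B$ under $\PP_0$ and $B+\delta$ under $\PP_1$.

We maintain the following property until failure:
\begin{quote}
The record up to time $i$ has the same law under $\PP_0$ and $\PP_1$. Given this record, $B\sim\cN(b_i^0,J_i^{-1})$ under $\PP_0$ and $B\sim\cN(b_i^1,J_i^{-1})$ under $\PP_1$, where $b_i^1+\delta-b_i^0=w_i$.
\end{quote}
It holds at $i=\nu$, with $J_\nu=\nu I_p+\sum_{i\le\nu}X_iX_i^\top$. Suppose that it holds at $i-1$ and that $|z_i|\le\kappa$. Step 4 shows that $\Gamma_i^\top J_{i-1}\Gamma_i\le1/2$.

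Under $\PP_1$, draw
\[
U_i\sim\cN\big(\Gamma_i^\top J_{i-1}(B-b^1_{i-1}),\ 1-\Gamma_i^\top J_{i-1}\Gamma_i\big),
\]
and complete the triple from its conditional law given $U$ in Step 2. Under $\PP_0$, draw $U'_i$ by the same formula with $b^0_{i-1}$ in place of $b^1_{i-1}$, and complete the triple from its conditional law given $U'$. If $|U_i|\le\ell$, draw $\xi_i$ with parameter $z_i$, draw a fresh $Z_i$, and set
\[
Y_i=\begin{cases}X_i^\top(B+\delta)+\xi_i+Z_i&\text{under }\PP_1,\\ X_i^\top B+\xi_i+z_i(1-O_i)+Z_i&\text{under }\PP_0 .\end{cases}
\]

We check the property at time $i$. Given the previous record, the Gaussian variable drawn first is $\cN(0,1)$ and is jointly Gaussian with $B$, with covariance $\Gamma_i$. Given that variable, the rest of the triple and $\xi_i$ are independent of $B$. So the triple has the law of Step 2 under both measures, and $\xi_i$ has the same conditional law. Given these variables, $B$ is Gaussian with covariance $J_{i-1}^{-1}-\Gamma_i\Gamma_i^\top$. Its mean is $b^1_{i-1}+\Gamma_iU_i$ under $\PP_1$ and $b^0_{i-1}+\Gamma_iU'_i$ under $\PP_0$. By (\ref{w}) and $X_i^\top k_i=1$,
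\[
(b^1_{i-1}+\Gamma_iU_i)+\delta-(b^0_{i-1}+\Gamma_iU'_i)=w_i,\qquad X_i^\top w_i=z_i(1-O_i).
\]
Thus $Y_i$ has the same conditional Gaussian law under the two measures. Conditioning on $Y_i$ adds the same vector to both means, and it gives the common precision matrix
\begin{equation}\label{J}
J_i=J_{i-1}+\frac{J_{i-1}\Gamma_i\Gamma_i^\top J_{i-1}}{1-\Gamma_i^\top J_{i-1}\Gamma_i}+X_iX_i^\top .
\end{equation}
The property is proved. Consequently, the total variation distance between the two laws of $(Y_1,\dots,Y_{\nu+d})$ is at most the probability of failure.

Under $\PP_1$, the first property in (\ref{two}) shows that each error has law $F$ given $B$ and the past. So $\PP_1$ is a mixture over $\beta^0=B$ of the alternatives in the theorem.

Under $\PP_0$, condition on $B$, the past and the current triple. The error then has $\tau$-expectile zero, by the second property in (\ref{two}) or because it has law $F$. Its density is at most $1$, because of $Z_i$. Its second moment is at most a constant $K_0\ge1$, because $|z_i(1-O_i)|\le C$ and both values of $\omega$ have a fixed positive probability. These properties pass to the filtration of the errors. So $\PP_0$ is a mixture of models satisfying $H_0$ and (A1), with our fixed design.

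\medskip\noindent\emph{Step 4: the precision stays bounded.}
We show by induction that $\|J_i\|\le14\nu$ before failure. This holds at $i=\nu$. Suppose that it holds up to $i-1$ and that $|z_j|\le\kappa$ for $j\le i$. By Lemma \ref{design}(ii), for $j\le i$,
\[
\Gamma_j^\top J_{j-1}\Gamma_j\le14\nu\Lambda^2\kappa^2\|k_j\|^2\lesssim\kappa^2\nu/p .
\]
This is at most $1/2$ if $C_2$ is large. The matrices $J_j$ increase, so (\ref{J}), Lemma \ref{dyadic} and Lemma \ref{design}(ii) give
\[
\|J_i\|-13\nu\le2\Lambda^2\kappa^2\Big\|\sum_{\nu<j\le i}J_{j-1}k_jk_j^\top J_{j-1}\Big\|\lesssim\kappa^2\nu^2/p .
\]
This is at most $\nu$ for a large absolute constant $C_2$, which we now fix.

\medskip\noindent\emph{Step 5: failure is unlikely.}
Until failure, the triples are i.i.d.\ with the law of Step 2. We may therefore bound the probability of failure by running (\ref{w}) for all $d$ steps with i.i.d.\ triples. First, $\PP[\max_i|U_i|>\ell]\to0$.

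Next, $\E O_i=0$ and $k_i^\top A_ik_i=1/(X_i^\top P_iX_i)$. Together with (\ref{A}), this gives
\[
\E[w_i^\top A_iw_i\,|\,w_{i-1}]\le w_{i-1}^\top A_iw_{i-1}+\frac{\rho'z_i^2}{X_i^\top P_iX_i}=w_{i-1}^\top A_{i-1}w_{i-1}-\frac{(\rho-\rho')z_i^2}{X_i^\top P_iX_i}.
\]
Put $\bar\Delta^2=\|\delta\|^2(1-\theta)^{-d/p}$. Sum over $i$, and use $X_i^\top P_iX_i\le2p$ and Lemma \ref{design}(i):
\[
\E\sum_iz_i^2\le Cp\,\delta^\top A_\nu\delta\lesssim p\bar\Delta^2 .
\]
By Markov's inequality, $\sum_iz_i^2\lesssim p\bar\Delta^2$ with probability at least $1-1/\ell$. Now
\[
z_i=X_i^\top\delta-\sum_{\nu<j<i}(X_i^\top k_j)\,z_j\,O_j .
\]
The $O_j$ are bounded and centred, and their coefficients are predictable. On the preceding event, Lemma \ref{design}(ii) bounds the sum of the squared coefficients by a deterministic $\sigma^2\lesssim\bar\Delta^2$. By the Azuma--Hoeffding supermartingale bound, the probability that this event occurs and that the last sum exceeds $C\ell\sigma$ in absolute value is at most $2e^{-\ell^2/2}$. A union bound gives $\max_i|z_i|\lesssim\bar\Delta$ with probability $1-o(1)$.

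Condition (\ref{dminus}) says that $\bar\Delta^2\le\ell^{-C_0}p/\nu$. For a large absolute $C_0$, we obtain $\max_i|z_i|\le\kappa$ with probability $1-o(1)$. So failure has probability $o(1)$, uniformly over the designs of Step 1.

For each such design, a monitor of level $\alpha$ satisfies
\[
\PP_1[\widehat N\le\nu+d]\le\PP_0[\widehat N\le\nu+d]+o(1)\le\alpha+o(1).
\]
Integrate over the design. The law of $B$ does not depend on the design, so the resulting bound holds for some value $\beta^0$ of $B$.\fin

\pf{Corollary \ref{cor}}
Under (\ref{range}), the conditions on $p$, $\|\delta\|$ and $d_+$ in Theorems \ref{upper} and \ref{lower} hold for large $\nu$. The right-hand side of (\ref{dminus}) is $o(\nu)$, and the second term of $d_+$ is $o(p)$. Since $p/(\nu\Delta^2)$ grows like a power of $\nu$, the factors $\ell^{\pm C_0}$ do not affect its logarithm to first order. Hence, for $\theta_1<\theta_\tau<\theta_2$ and $K\to\infty$,
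\[
\frac{1+o(1)}{\log(1/(1-\theta_2))}\le\frac{d^*}{p\log(p/(\nu\Delta^2))}\le\frac{1+o(1)}{\log(1/(1-\theta_1))}.
\]
Let $\theta_1,\theta_2\to\theta_\tau$ and use $1-\theta_\tau=(2\tau-1)^2$. For fixed $K$, the upper bound is unchanged, and the lower bound follows from Theorem \ref{lower}(b) with Gaussian errors.\fin

\pf{Proposition \ref{contrast}}
Let $\widetilde X$ be the matrix with rows $(1,X_i^\top)$, $i\le\nu+d$. Let $z=(X_i^\top\delta\,\mathbf 1_{i>\nu})_{i\le\nu+d}$, and let $\lambda$ be the projection of $z$ on the orthogonal complement of the columns of $\widetilde X$. Then $\lambda^\top Y=\lambda^\top\varepsilon$ under $H_0$, and $\lambda^\top Y=\|\lambda\|^2+\lambda^\top\varepsilon$ under $H_1$.

In both cases of the proposition, $\lambda^\top\varepsilon$ has mean zero and variance at most $K\|\lambda\|^2$. Reject when $|\lambda^\top Y|>(K/\alpha)^{1/2}\|\lambda\|$. By Chebyshev's inequality, the size is at most $\alpha$, and the power is at least $1-\alpha$ if $\|\lambda\|^2>4K/\alpha$.

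Under (A2), the rows of $\widetilde X$ are independent, isotropic and sub-Gaussian. By Theorem 5.39 of \cite{Ver}, with probability tending to one, $\lambda_{\min}(\widetilde X^\top\widetilde X)\ge c\nu$ and the last $d$ rows have squared operator norm at most $C(p+d)$. Then
\[
\|\lambda\|^2\ge\big(1-C(p+d)/\nu\big)\|z\|^2=(1+o_\PP(1))\,d\|\delta\|^2 ,
\]
and $d\|\delta\|^2\ge8K/\alpha$.\fin

\end{document}
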